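# Degree of cyclicity, not treewidth, governs the marginal problem for sets of desirable gamble sets with a finite representation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sets of desirable gamble sets; Choice functions; Marginal problem; Junction trees; Computational complexity

## Abstract

We determine how the cost of the marginal problem for sets of desirable gamble sets with a finite representation depends on the way the marginals overlap. The relevant quantity is the degree of cyclicity $\kappa$ from database theory, which is at most two precisely under the running intersection property. If $\kappa\ge3$ and every marginal is represented by at most $r$ sets of desirable gambles, then in the worst case the best junction tree needs exactly $r^\kappa$ such sets to represent the smallest compatible joint on one of its nodes. For marginals given as lists of polytopes of probability mass functions, we prove a dichotomy: on a recursively enumerable class of overlap structures, compatibility is decidable in polynomial time if $\kappa$ is bounded, and is W[1]-hard otherwise. For such input and every fixed structure with $\kappa\ge3$, the optimal exponent of $r$ in the running time lies between $\kappa-1$ and $\kappa$, where the lower bound assumes the strong exponential time hypothesis. The problem is NP-hard already for rings of six-valued variables, which have treewidth two.

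## 1. Introduction

Place uncertain variables $X_1,\dots,X_m$ around a ring, and suppose that an uncertainty model is given for every pair of neighbours. Are these models the marginals of a single joint model? This is an instance of the *marginal problem*. For a chain, and more generally under the *running intersection property* (RIP), it is enough to check that the models agree where they overlap [1–3]. The ring lacks this property, but for probability mass functions (pmfs) there is a standard remedy: triangulate the ring, attach an unknown pmf to each triangle, and solve a small linear programme. The cost of this method is set by the treewidth, which for the ring is two.

Dąbrowska, Van Camp and Quaeghebeur [4] took up the marginal problem for sets of desirable gamble sets (SoDGSes). These models are equivalent to coherent choice functions [5,6] and can express disjunctions of preference statements. For SoDGSes with a finite representation, they show that RIP again reduces compatibility to pairwise compatibility, and they construct a finite representation of the smallest compatible joint. They view the problem as one of satisfiability, and point towards information algebras [7,8], the general setting for computing on junction trees. This raises the question of what happens when RIP fails. How large do the representations become, and for which patterns of overlap can compatibility still be decided efficiently?

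Both answers depend on one number. Cut the family of index sets along any member that separates it, repeat this as long as possible, and let $\kappa$ be the number of index sets in the largest piece. This is the *degree of cyclicity* [9,10]. RIP corresponds to $\kappa\le2$, while the ring has $\kappa=m$. With $r$ bounding the size of the given representations, we prove the following.

- **Size** (Theorem 2). For every structure with $\kappa\ge3$, the worst-case size of the representations on the nodes of the best junction tree is exactly $r^\kappa$. This needs no complexity assumption.
- **Exponent** (Theorem 3). Suppose the marginals are given as lists of polytopes of pmfs. For every fixed structure with $\kappa\ge3$, compatibility can be decided in time $r^\kappa$, up to factors polynomial in the size of one polytope. Under the strong exponential time hypothesis, the exponent cannot be brought below $\kappa-1$.
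- **Dichotomy** (Theorem 4). For the same input, and unless $\mathrm{FPT}=\mathrm{W}[1]$, a recursively enumerable class of structures admits a polynomial-time algorithm if and only if $\kappa$ is bounded on it. No bound on the size of the index sets is assumed.

So in the worst case, triangulating gains essentially nothing over trying all combinations within each piece.

The degree of cyclicity is due to Gyssens [9], who showed that it determines how much local consistency forces global consistency of database relations. As a measure of algorithmic difficulty it was superseded by more powerful decompositions [11]. For constraint satisfaction of bounded arity the boundary of tractability is treewidth [12], and treewidth also controls conjunctions of linear probability constraints on variables with boundedly many values [13]. The closest hardness results that we know of concern other problems: Boolean combinations of probability constraints that range across different scopes [13], inference in credal polytrees [14], and consistency of multisets, which Atserias and Kolaitis [15] show to be NP-complete on every fixed cyclic hypergraph.

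Our lower bounds use parity constructions in the style of Tseitin, as in [15]. We combine them with the cryptographic idea of hiding a message by sending shares along different paths [16]. The key observation is that a piece that cannot be cut is exactly a network in which any two marginals can communicate without a third noticing.

Section 2 recalls the theory of SoDGSes, and Section 3 treats finite representations. Section 4 introduces the degree of cyclicity and the hiding construction. The three main results are proved in Section 5.

## 2. Sets of desirable gamble sets

### 2.1. Preliminaries

A *gamble* is a real function on a finite non-empty possibility space $\mathcal X$. We write $\mathcal L(\mathcal X)$ for the set of all gambles and $\mathcal L_{>0}$ for the non-negative non-zero ones. A set of desirable gambles $D$ is *coherent* if it includes $\mathcal L_{>0}$, does not contain $0$, and is closed under addition and under multiplication by positive scalars. A set of gambles $A$ is *consistent* if it has a coherent superset. The smallest such superset is then denoted by $\operatorname{cl}(A)$.

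Let $\mathcal Q(\mathcal X)$ be the set of all finite sets of gambles. An SoDGS is a subset of $\mathcal Q(\mathcal X)$. For a coherent $D$, and a non-empty set $\mathcal D$ of coherent sets of desirable gambles, put
$$K_D:=\{F\in\mathcal Q(\mathcal X):F\cap D\ne\emptyset\},\qquad K_{\mathcal D}:=\bigcap_{D\in\mathcal D}K_D .$$
An SoDGS is *coherent* if and only if it equals some $K_{\mathcal D}$ [6, Theorem 9], and the reader may take this as the definition. We then say that $\mathcal D$ *represents* it. Consequently, an assessment $\mathcal A\subseteq\mathcal Q(\mathcal X)$ has a coherent superset if and only if $\mathcal A\subseteq K_D$ for some coherent $D$. The smallest one, its *natural extension*, is the intersection of all such $K_D$.

### 2.2. Marginalisation and compatibility

Consider finitely many variables, indexed by $v\in N$, with possibility spaces $\mathcal X_v$. For $S\subseteq N$ let $\mathcal X_S:=\prod_{v\in S}\mathcal X_v$, and identify a gamble on $\mathcal X_S$ with its cylindrical extensions. The marginals $\operatorname{marg}_SD:=D\cap\mathcal L(\mathcal X_S)$ and $\operatorname{Marg}_SK:=K\cap\mathcal Q(\mathcal X_S)$ inherit coherence, and directly from the definitions,
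$$\operatorname{Marg}_SK_{\mathcal D}\ \text{ is represented by }\ \{\operatorname{marg}_SD:D\in\mathcal D\}.\tag{1}$$

A *structure* is a family $\mathcal S=(S_\ell)_{\ell\in M}$ of $m$ non-empty index sets with union $N$. For $I\subseteq M$ we write $S_I:=\bigcup_{\ell\in I}S_\ell$. Coherent SoDGSes $K_\ell$ on $\mathcal X_{S_\ell}$, $\ell\in I$, are *compatible* if they have a *joint*: a coherent $K$ on $\mathcal X_{S_I}$ with $\operatorname{Marg}_{S_\ell}K=K_\ell$ for all $\ell\in I$.

Let $\hat K_I$ be the natural extension of $\bigcup_{\ell\in I}K_\ell$ on $\mathcal X_{S_I}$, when it exists. Every joint includes $\hat K_I$. So the family is compatible if and only if $\hat K_I$ exists and is a joint, called the *smallest compatible joint* [4, Proposition 8]. We need the simplest case of the main result of [4].

**Theorem 1** ([4, Theorem 7], for two marginals). *Two coherent SoDGSes with a finite representation, on $\mathcal X_S$ and $\mathcal X_{S'}$, are compatible if their marginals on $S\cap S'$ coincide.*

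## 3. Finite representation

### 3.1. The size of an SoDGS

If $K$ has a finite representation, its *size* $\|K\|$ is the least cardinality of a representation. The following facts are essentially in [4, Propositions 2, 3 and 12]. We give them in the form that we need.

**Lemma 1.** *Let $\mathcal D$ and $\mathcal D_\ell$ be finite representations of $K$ and of $K_\ell$, $\ell\in I$.*

*(i) A coherent $D$ satisfies $K\subseteq K_D$ if and only if it includes a member of $\mathcal D$.*

*(ii) $\|K\|$ is the number of minimal elements of $\mathcal D$ under inclusion.*

*(iii) $\hat K_I$ exists if and only if $\bigcup_{\ell\in I}D_\ell$ is consistent for some choice of $D_\ell\in\mathcal D_\ell$. It is then represented by the sets $\operatorname{cl}(\bigcup_{\ell\in I}D_\ell)$ for all such choices.*

**Proof.** Sufficiency in (i) is clear. If $D$ includes no member of $\mathcal D$, pick a gamble in $D'\setminus D$ for each $D'\in\mathcal D$. These gambles form an element of $K\setminus K_D$.

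By (i), any two finite representations of $K$ have the same minimal elements. These elements also represent $K$, which gives (ii).

For (iii), equation (1) and part (i) show that a coherent $D$ on $\mathcal X_{S_I}$ satisfies $K_\ell\subseteq K_D$ if and only if it includes a member of $\mathcal D_\ell$. Now use the description of the natural extension in Section 2.1. □

### 3.2. Lists of credal sets

To discuss algorithms we need a concrete input format. By a *credal set* we mean the convex hull $\mathcal C$ of a finite non-empty set of pmfs. It determines the coherent set of desirable gambles
$$D_{\mathcal C}:=\mathcal L_{>0}\cup\{f:E_p(f)>0\text{ for all }p\in\mathcal C\},$$
where $E_p$ denotes expectation. Clearly $\operatorname{marg}_SD_{\mathcal C}=D_{\operatorname{marg}_S\mathcal C}$, where $\operatorname{marg}_S\mathcal C$ collects the marginals of the elements of $\mathcal C$.

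We call an SoDGS *polytopal* if it is represented by the sets $D_{\mathcal C}$ for $\mathcal C$ in a finite list $\mathfrak C$ of credal sets. A list with one entry gives Sen–Walley maximality. A list of singletons gives E-admissibility with respect to finitely many pmfs, and we then call the SoDGS *E-admissible*. These are the two kinds of model used as examples in [4].

Consider polytopal $K_\ell$ with lists $\mathfrak C_\ell$, $\ell\in I$. A *selection* $s=(\mathcal C_\ell)_{\ell\in I}$ takes one entry from each list. Let $\mathcal P_s$ be the polytope, possibly empty, of all pmfs on $\mathcal X_{S_I}$ whose $S_\ell$-marginal lies in $\mathcal C_\ell$ for every $\ell\in I$.

**Lemma 2.** *(i) $D_{\mathcal C}\subseteq D_{\mathcal C'}$ if and only if $\mathcal C'\subseteq\mathcal C$.*

*(ii) $\bigcup_{\ell\in I}D_{\mathcal C_\ell}$ is consistent if and only if $\mathcal P_s\neq\emptyset$, and then $\operatorname{cl}(\bigcup_{\ell\in I}D_{\mathcal C_\ell})=D_{\mathcal P_s}$.*

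**Proof.** If a pmf $p$ lies outside $\mathcal C$, separation gives a gamble $f$ with $E_p(f)<0<\min_{q\in\mathcal C}E_q(f)$. Hence
$$p\in\mathcal C\iff E_p\ge0\text{ on }D_{\mathcal C},\tag{2}$$
and (i) follows.

For (ii), if $\mathcal P_s\ne\emptyset$ then $D_{\mathcal P_s}$ is coherent and includes every $D_{\mathcal C_\ell}$. Conversely, let a coherent $D$ include every $D_{\mathcal C_\ell}$, and take $f\notin D$. The convex cone $D$ misses the ray $\{\lambda f:\lambda\geq0\}$. So some non-zero linear functional is non-negative on $D$ and non-positive at $f$. Since $\mathcal L_{>0}\subseteq D$, it is a positive multiple of an expectation $E_P$, and $P\in\mathcal P_s$ by (2). Taking $f=0$ shows that $\mathcal P_s\neq\emptyset$. For general $f\notin D$ we get $f\notin D_{\mathcal P_s}$, so $D_{\mathcal P_s}\subseteq D$. □

**Proposition 1.** *Polytopal SoDGSes $K_\ell$, $\ell\in I$, are compatible if and only if for every $k\in I$ and $\mathcal C\in\mathfrak C_k$ there is a selection $s$ with $k$-th entry $\mathcal C$ such that $\operatorname{marg}_{S_k}\mathcal P_s=\mathcal C$. The smallest compatible joint is then represented by the sets $D_{\mathcal P_s}$ with $\mathcal P_s\ne\emptyset$.*

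**Proof.** If all $\mathcal P_s$ are empty, both conditions fail. Otherwise $\hat K_I$ has the stated representation by Lemmas 1 and 2, and $K_k\subseteq\operatorname{Marg}_{S_k}\hat K_I$. The reverse inclusion says that $\operatorname{Marg}_{S_k}\hat K_I\subseteq K_{D_{\mathcal C}}$ for every $\mathcal C\in\mathfrak C_k$. By (1) and Lemmas 1(i) and 2(i), this holds for a given $\mathcal C$ if and only if $\mathcal C\subseteq\operatorname{marg}_{S_k}\mathcal P_s$ for some $s$. Replacing the $k$-th entry of such an $s$ by $\mathcal C$ turns the inclusion into an equality. □

## 4. Blocks

### 4.1. The degree of cyclicity

**Definition 1** (Blocks). A set $I\subseteq M$ *splits at* $k\in I$ into $I'$ and $I''$ if both have at least two elements and
$$I=I'\cup I'',\qquad I'\cap I''=\{k\},\qquad S_{I'}\cap S_{I''}=S_k .$$
Starting from $M$, keep splitting until no piece splits. The final pieces are the *blocks*. The largest cardinality of a block is the *degree of cyclicity* $\kappa$.

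This is the hinge decomposition of [9,10], stated so as to allow disconnected structures and nested index sets. The value of $\kappa$ does not depend on the order of the splits. Our proofs work for any fixed order, and Theorem 2 reproves this independence. The index sets can be ordered to satisfy RIP if and only if $\kappa\le2$ [9,10].

A *junction tree* for $\mathcal S$ is a finite tree whose nodes are subsets of $N$, such that every $S_\ell$ is included in some node, and the nodes containing any given variable form a subtree. The *treewidth* is the least possible cardinality of the largest node, minus one.

**Running example 1.** In the *ring* of length $m\geq3$ we have $S_\ell=\{\ell,\ell+1\}$, modulo $m$. Its treewidth is two. For each $k$, the other $m-1$ index sets are linked by variables outside $S_k$, so the ring does not split and $\kappa=m$. If we add the diagonals of a triangulation as further index sets, the structure splits at every diagonal and $\kappa$ drops to three.

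**Lemma 3.** *(i) There are at most $m$ blocks, and they can be found in polynomial time.*

*(ii) The sets $S_B$, with $B$ a block, are the nodes of a junction tree.*

*(iii) For every block $B$ and $j\in M$ there is some $\rho(j)\in B$ with $S_j\cap S_B\subseteq S_{\rho(j)}$.*

**Proof.** Each split raises both the number of pieces and their total cardinality by one, and pieces have at least two elements. So there are fewer than $m$ splits. A set $I$ splits at $k$ if and only if the graph on $I\setminus\{k\}$ that joins $i$ and $j$ when $S_i\cap S_j\not\subseteq S_k$ is disconnected. This proves (i).

For (ii), argue by induction. If $I$ splits at $k$, connect the trees for $I'$ and $I''$ by an edge between two nodes that include $S_k$. All variables common to the two trees lie in $S_k$.

For (iii), if $I$ splits at $k$ then $S_j\cap S_{I'}\subseteq S_k$ for all $j\in I''$. Apply this along the sequence of splits that leads from $M$ to $B$. □

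### 4.2. Hiding information inside a block

Fix a block $B$ with at least three elements. A *network* $H$ is a bipartite graph between the variables $S_B$ and the indices $B$, all of whose edges $(v,\ell)$ satisfy $v\in S_\ell$. The *full network* has all such edges.

**Definition 2** (Protection). Let $A\subseteq B$ have at least two elements. A network *protects* $A$ if, for all distinct $i,j\in A$ and all $k\in B\setminus\{i,j\}$, it has a path from $i$ to $j$ that contains no variable of $S_k$.

**Lemma 4.** *(i) The full network protects $B$.*

*(ii) If $|S_\ell|\le a$ for all $\ell\in B$, then for every $A\subseteq B$ with two or three elements one can compute a network that protects $A$ and in which every variable has degree at most $3\cdot2^{a+1}$.*

**Proof.** For (i), suppose that no suitable path exists for some $i,j,k$. Let $I'$ consist of $k$ and all indices reachable from $i$ while avoiding $S_k$, and let $I'':=(B\setminus I')\cup\{k\}$. Then $B$ splits at $k$ into $I'\ni i$ and $I''\ni j$, which is impossible for a block.

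For (ii) we use a theorem of Baswana, Choudhary and Roditty [17]. Given a directed graph, a source and an integer $a\ge1$, one can compute a subgraph with all in-degrees at most $2^a$ that has the following property: after deleting any set of at most $a$ arcs from both graphs, the same vertices are reachable from the source in both.

Replace every variable $v$ by an arc $v^-\to v^+$, and every edge $(v,\ell)$ of the full network by arcs $\ell\to v^-$ and $v^+\to\ell$. For distinct $i,j\in A$, apply the theorem with source $i$, and then apply it to the reverse of the result with source $j$. In the remaining subgraph all in-degrees and out-degrees are at most $2^a$. By (i), for every $k\ne i,j$ this subgraph has a path from $i$ to $j$ that avoids the at most $a$ arcs $v^-\to v^+$ with $v\in S_k$.

Keep the edge $(v,\ell)$ whenever one of its two arcs survives. This gives a network that protects $\{i,j\}$ and whose variables have degree at most $2^{a+1}$. Take the union over the at most three pairs in $A$. □

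Let $G$ be the group $\mathbb Z_2$ or $\mathbb Z_2^2$, so that $g+g=0$ for all $g\in G$. Given a network $H$, let $\Phi_v$ be the set of assignments of elements of $G$ to the edges at $v$ that sum to zero. A *flow* is an element $\phi$ of $\prod_{v\in S_B}\Phi_v$. Its *output* at $\ell\in B$ is
$$Y_\ell(\phi):=\sum_{v:(v,\ell)\in H}\phi(v,\ell).$$
The output $Y_\ell$ depends only on the components $\phi_v$ with $v\in S_\ell$. Summing over all edges gives
$$\sum_{\ell\in B}Y_\ell=0.\tag{3}$$

The next lemma says that, in a protecting network, the variables in $S_k$ reveal the output at $k$ and nothing more about the outputs. Let $Z_A$ be the set of vectors in $G^B$ that sum to zero and vanish outside $A$.

**Lemma 5.** *Suppose that $H$ protects $A$. There are pmfs $u_{k,g}$ on $\prod_{v\in S_k}\Phi_v$, defined for $k\in A$ and $g\in G$, and for $k\in B\setminus A$ and $g=0$, with the following properties.*

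*(i) Under $u_{k,g}$ we have $Y_k=g$ with probability one.*

*(ii) For every pmf $Q$ on $Z_A$ there is a pmf on the flows under which $(Y_\ell)_{\ell\in B}$ has distribution $Q$, and whose $S_k$-marginal is $\sum_gQ(y_k=g)\,u_{k,g}$ for every $k\in B$.*

**Proof.** For $y\in Z_A$, let $\Omega_y$ be the set of flows with output vector $y$. Putting $g$ on every edge of a path from $i$ to $j$ gives a flow with output $g$ at $i$ and $j$, and output zero elsewhere. Since $|B|\ge3$, any two elements of $A$ are joined by a path. Adding such flows shows that $\Omega_y\ne\emptyset$.

Suppose that $y,y'\in Z_A$ and $y_k=y'_k$. Then $y+y'$ sums to zero and vanishes outside $A\setminus\{k\}$. It is therefore the output vector of a sum $\xi$ of flows along paths that avoid $S_k$. The map $\phi\mapsto\phi+\xi$ is a bijection from $\Omega_y$ to $\Omega_{y'}$ that leaves all components in $S_k$ unchanged.

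Hence the $S_k$-marginal of the uniform pmf on $\Omega_y$ depends only on $y_k$. Call it $u_{k,y_k}$. Property (i) is clear. For (ii), draw $y$ from $Q$ and then a uniform element of $\Omega_y$. □

Each $u_{k,g}$ is uniform on an affine space over $\mathbb Z_2$, so it can be computed by Gaussian elimination.

## 5. The marginal problem

### 5.1. Reduction to blocks

**Proposition 2.** *Coherent SoDGSes $K_\ell$, $\ell\in M$, with a finite representation are compatible if and only if the subfamily indexed by each block is compatible. In that case $\operatorname{Marg}_{S_B}\hat K_M=\hat K_B$ for every block $B$.*

**Proof.** Necessity follows by marginalising a joint. For the rest, by induction over the splits, it suffices to consider a set $I$ that splits at $k$ into $I'$ and $I''$ with compatible subfamilies.

By Lemma 1, $\hat K_{I'}$ and $\hat K_{I''}$ have finite representations. Both have marginal $K_k$ on $S_{I'}\cap S_{I''}=S_k$, so they have a joint $K$ by Theorem 1. This $K$ is a joint of all $K_\ell$, $\ell\in I$. Moreover, $\operatorname{Marg}_{S_{I'}}\hat K_I$ is coherent and includes $K_\ell$ for all $\ell\in I'$. Therefore
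$$\hat K_{I'}\subseteq\operatorname{Marg}_{S_{I'}}\hat K_I\subseteq\operatorname{Marg}_{S_{I'}}K=\hat K_{I'},$$
and likewise for $I''$. □

In the other direction, any polytopal family on a block $B$ can be *extended* to all of $M$. Give each variable outside $S_B$ a single value, so that $\mathcal X_N$ is identified with $\mathcal X_{S_B}$. For $j\notin B$, let $K_j$ be the marginal of $K_{\rho(j)}$ on $S_j\cap S_B$, with $\rho$ as in Lemma 3(iii).

The extended family has exactly the same joints as the original one. Its lists are no longer, and it is E-admissible if the original one is. So it is enough to construct our examples on one block.

### 5.2. Representations of the smallest compatible joint

Propagation on a junction tree aims to compute $\operatorname{Marg}_T\hat K_M$ for every node $T$ [3,7]. Our first main result gives the exact worst-case size of these marginals.

**Theorem 2.** *Consider a structure with degree of cyclicity $\kappa$.*

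*(i) There is a junction tree such that, for all compatible coherent SoDGSes $K_\ell$ with $\|K_\ell\|\le r$, every node $T$ satisfies $\|\operatorname{Marg}_T\hat K_M\|\le r^\kappa$.*

*(ii) If $\kappa\ge3$, there are possibility spaces with the following property. For every $r\ge1$ there are compatible E-admissible SoDGSes $K_\ell$ with $\|K_\ell\|\le r$ such that every junction tree has a node $T$ with $\|\operatorname{Marg}_T\hat K_M\|=r^\kappa$.*

**Proof.** For (i), take the tree of Lemma 3(ii), and apply Proposition 2 and Lemma 1(iii).

For (ii), let $B=\{1,\dots,\kappa\}$ be a largest block. Use the full network, the group $G=\mathbb Z_2^2$ and the spaces $\mathcal X_v:=\Phi_v$. Fix distinct non-zero $\alpha,\beta\in G$. For a real vector $x$ and $A\subseteq B$, write $x(A):=\sum_{\ell\in A}x_\ell$. Also write $Y_A:=\sum_{\ell\in A}Y_\ell$.

Give every index the weight $\omega_\ell=1$, except that $\omega_1=2$ if $\kappa$ is even. The total weight $W:=\omega(B)$ is odd. Call $A$ *light* if $\omega(A)\le(W-1)/2$. All singletons are light.

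Let $\Theta_\ell:=\{jr^{\ell-1}/(2r^\kappa):j=0,\dots,r-1\}$ and $\Theta:=\prod_{\ell\in B}\Theta_\ell$. For $t\in\Theta$ we have $0\le t(A)<1/2$. By uniqueness of base-$r$ expansions, $t(A)$ determines all $t_\ell$ with $\ell\in A$. Let $K_\ell$ be the E-admissible SoDGS given by the $r$ pmfs
$$p_{\ell,\tau}:=\frac{\omega_\ell+\tau}{2W}\,u_{\ell,\alpha}+\frac{\omega_\ell-\tau}{2W}\,u_{\ell,\beta}+\Bigl(1-\frac{\omega_\ell}{W}\Bigr)u_{\ell,0},\qquad\tau\in\Theta_\ell,$$
and extend this family to $M$. Selections on $B$ correspond to vectors $t\in\Theta$, and we write $\mathcal P_t$ for their polytopes.

*Step 1.* We claim that every $P\in\mathcal P_t$ satisfies
$$P(Y_A=\alpha)\le\frac{\omega(A)+t(A)}{2W},\qquad P(Y_A=\beta)\le\frac{\omega(A)-t(A)}{2W},\tag{4}$$
and that, if $A$ is light, some $P\in\mathcal P_t$ attains both bounds.

Under $P$, all outputs lie in $\{0,\alpha,\beta\}$. So $Y_A=\alpha$ requires $Y_\ell=\alpha$ for some $\ell\in A$, and likewise for $\beta$. This gives (4).

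Now let $A$ be light. Divide a circle of circumference $W+t(B)$ into arcs of lengths $\omega_\ell+t_\ell$, with the arcs of $A$ consecutive. Every light $A'$ satisfies
$$\omega(A')\pm t(A')<\tfrac12\bigl(W\pm t(B)\bigr),$$
because $|t(A')-t(B)/2|<1/2$. Hence antipodal points lie in different arcs, and never both in arcs of $A$.

Map each point of the circle to the vector in $Z_B$ that has $\alpha$ at the indices of the two arcs containing the point and its antipode, and zero elsewhere. Transport the length measure, divided by $4W$, along this map. Do the same with $\beta$ and a circle with arcs of lengths $\omega_\ell-t_\ell$. The two measures together have mass $1/2$. Put the remaining mass on the zero vector.

The resulting pmf $Q$ gives $y_\ell=\alpha$ and $y_\ell=\beta$ the probabilities $(\omega_\ell+t_\ell)/(2W)$ and $(\omega_\ell-t_\ell)/(2W)$. Under $Q$, at most one coordinate in $A$ is non-zero. Lemma 5 turns $Q$ into the required $P\in\mathcal P_t$.

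In particular, every $\mathcal P_t$ is non-empty. By Proposition 1 the family is compatible, and $\hat K_M$ is represented by $\{D_{\mathcal P_t}:t\in\Theta\}$.

*Step 2.* Consider any junction tree. Assign each $\ell\in B$, with its weight, to a node that includes $S_\ell$. Every weighted tree has a node $T$ whose removal leaves components of weight at most $W/2$. Partition $B$ into classes: indices assigned to the same component form one class, and each index assigned to $T$ forms a class by itself. All classes are light, because $W$ is odd.

For every class $A$, the sum $Y_A$ depends only on the variables in $T$. Indeed, the nodes containing a variable $v\notin T$ lie in a single component. So all neighbours of $v$ in the network belong to the same class. The contribution of $v$ to $Y_A$ is then either an empty sum or the sum over all edges at $v$, and both are zero.

*Step 3.* Suppose that $\operatorname{marg}_T\mathcal P_t\subseteq\operatorname{marg}_T\mathcal P_{t'}$, and let $A$ be a class. Choose $P\in\mathcal P_t$ that attains both bounds in (4). Some $P'\in\mathcal P_{t'}$ has the same marginal on $T$, and hence gives $Y_A$ the same distribution. Applying (4) to $P'$ yields $t(A)\le t'(A)$ and $-t(A)\le-t'(A)$. So $t$ and $t'$ agree on every class, and $t=t'$.

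The $r^\kappa$ credal sets $\operatorname{marg}_T\mathcal P_t$ are therefore pairwise incomparable. By (1) and Lemmas 2(i) and 1(ii), we conclude that $\|\operatorname{Marg}_T\hat K_M\|=r^\kappa$. □

**Running example 2.** On the ring, every variable has degree two, so $|\Phi_v|=4$. Take $r=2$. The input consists of two pmfs for each pair of neighbouring four-valued variables. Yet every triangulation contains a triangle on which the smallest compatible joint needs $2^m$ sets of desirable gambles.

### 5.3. The complexity of compatibility

Theorem 2 concerns one way of computing. We now turn to arbitrary algorithms.

An input consists of a structure, possibility spaces, and lists $\mathfrak C_\ell$ of credal sets. Each credal set is given by rational pmfs that generate it, written out as full tables. Let $r$ be the largest length of a list, $b\geq2$ a bound on the number of bits used for one credal set, and $L$ the total input length.

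**Proposition 3.** *Compatibility of polytopal SoDGSes can be decided in time $L^{O(\kappa)}$. For a fixed structure, it can be decided in time $r^\kappa b^{O(1)}$.*

**Proof.** By Lemma 3 and Proposition 2 we can treat each block $B$ separately, using Proposition 1. There are at most $r^\kappa$ selections $s$ on $B$. By convexity, $\operatorname{marg}_{S_k}\mathcal P_s=\mathcal C_k$ if and only if each listed generator of $\mathcal C_k$ is the marginal of an element of $\mathcal P_s$. For one generator this is a linear feasibility problem. Its unknowns are $|\mathcal X_{S_B}|\le b^\kappa$ probabilities and at most $\kappa b$ mixture weights. □

The lower bounds all pass through the following problem.

> **Cover.** Given non-empty lists $\mathcal Z_1,\mathcal Z_2,\dots$ of subsets of $U=\{1,\dots,d\}$, can we choose one set from each list so that their union is $U$?

**Proposition 4.** *Let $B=\{0,\dots,w-1\}$ be a block with $w\ge3$. Consider an instance of Cover with at most $w-1$ lists and $R$ sets in total. For each $c\in U$, let $H_c$ be a network that protects a set $A_c$ containing $0$ and every $\ell$ such that $c$ occurs in a set of $\mathcal Z_\ell$. Suppose that in all these networks the variables have degree at most $\Delta$.*

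*Then one can construct polytopal SoDGSes on $\mathcal S$, with $r\le R+2$, that are compatible if and only if the instance has a cover. One can require either that*

*(a) every variable has at most $3\cdot2^{\Delta-1}$ values, or that*

*(b) all the SoDGSes are E-admissible and every variable has at most $d\cdot2^{\Delta-1}$ values.*

*Both $b$ and the construction time per credal set are polynomial in $d$, the size of $\mathcal S$ and $\max_\ell|\mathcal X_{S_\ell}|$.*

**Proof.** Pad the instance with lists $\{\emptyset\}$ until there are $w-1$ lists, and add $\emptyset$ to every list. This does not change the answer. Let $\mathcal Z_0$ consist of $U$ and all sets in the other lists. Call a choice $z=(z_\ell)_{\ell\in B}$, with $z_\ell\in\mathcal Z_\ell$, *balanced* if no $c\in U$ belongs to exactly one $z_\ell$.

For $\ell\geq1$, a set in $\mathcal Z_\ell$ can be chosen at both positions $0$ and $\ell$, with $\emptyset$ elsewhere, and this choice is balanced. A choice with $z_0=U$ is balanced if and only if the other sets cover $U$. Hence:

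$(\ast)$ The instance has a cover if and only if, for every $k\in B$, every member of $\mathcal Z_k$ is the $k$-th entry of a balanced choice.

*One element of $U$.* Fix $c\in U$, and apply Lemma 5 to $H_c$ and $A_c$ with $G=\mathbb Z_2$, obtaining pmfs $u^c_{\ell,g}$. Regard all the spaces $\Phi_v$ as subsets of one set $\Psi$ with $2^{\Delta-1}$ elements, the same for every $c$. For $\zeta\in\mathcal Z_\ell$ put
$$\pi_{\ell,\zeta,c}:=\begin{cases}\frac12\bigl(u^c_{\ell,0}+u^c_{\ell,1}\bigr)&\text{if }c\in\zeta,\\[2pt] u^c_{\ell,0}&\text{otherwise.}\end{cases}$$

Given a choice $z$, let $J:=\{\ell:c\in z_\ell\}\subseteq A_c$. We claim that the pmfs $\pi_{\ell,z_\ell,c}$, $\ell\in B$, have a joint pmf if and only if $|J|\neq1$.

If $|J|\ne1$, let $Q$ be uniform on the vectors that sum to zero and vanish outside $J$. Each coordinate in $J$ is then a fair bit, so Lemma 5 gives a joint. If $|J|=1$, a joint would be concentrated on the flows of $H_c$, with one output a fair bit and all others zero. This contradicts (3).

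So $z$ is balanced if and only if these joints exist for all $c$. To impose all $d$ conditions at once, we give each variable in $S_B$ a *label* in addition to its value in $\Psi$. In all the pmfs below, the labels within an index set are equal. The full network is connected by Lemma 4(i), so under any joint pmf all labels are equal with probability one.

*Construction (b).* Let $\mathcal X_v:=U\times\Psi$. For $\zeta\in\mathcal Z_\ell$, define a pmf on $\mathcal X_{S_\ell}$ by drawing a common label $c$ uniformly from $U$, and then drawing the $\Psi$-components from $\pi_{\ell,\zeta,c}$. These pmfs form the list $\mathfrak C_\ell$.

If $z$ is balanced, mixing the joints for the different $c$ gives a joint for the selected pmfs. Conversely, conditioning a joint for the selected pmfs on the label $c$ gives a joint for the $\pi_{\ell,z_\ell,c}$. So $\mathcal P_z\ne\emptyset$ if and only if $z$ is balanced.

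*Construction (a).* Let $\mathcal X_v:=\{0,1,2\}\times\Psi$, and let $\lambda_c$ be the binomial distribution with two trials and success probability $c/d$. If $\lambda_c=\sum_{c'}\mu(c')\lambda_{c'}$ for a pmf $\mu$ on $U$, then $\mu$ has mean $c$ and second moment $c^2$. Hence $\mu$ is concentrated on $c$.

Let $p_{\ell,\zeta,c}$ draw a common label from $\lambda_c$ and, independently, the $\Psi$-components from $\pi_{\ell,\zeta,c}$. The list $\mathfrak C_\ell$ consists of the credal sets
$$\mathcal C_{\ell,\zeta}:=\operatorname{conv}\{p_{\ell,\zeta,c}:c\in U\},\qquad\zeta\in\mathcal Z_\ell .$$

If $z$ is balanced, then for each $c$ the pmfs $p_{\ell,z_\ell,c}$ have a joint. By convexity, $\operatorname{marg}_{S_k}\mathcal P_z=\mathcal C_{k,z_k}$ for every $k$.

Conversely, suppose that this equality holds for some $k$, and fix $c$. Some $P\in\mathcal P_z$ has $S_k$-marginal $p_{k,z_k,c}$, so its common label has distribution $\lambda_c$. The only element of $\mathcal C_{\ell,z_\ell}$ with this label distribution is $p_{\ell,z_\ell,c}$, which must therefore be the $S_\ell$-marginal of $P$. Dropping the labels gives a joint for the $\pi_{\ell,z_\ell,c}$. Since $c$ was arbitrary, $z$ is balanced.

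In both constructions, Proposition 1 and $(\ast)$ show that the family is compatible if and only if there is a cover. Finally, extend the family to $M$. Each credal set has at most $d$ generators, which are simple mixtures of the $u^c_{\ell,g}$ or marginals of such mixtures. This gives the bounds on size and time. □

The *strong exponential time hypothesis* (SETH) [18] states that for every $\delta>0$ there is a clause width for which satisfiability of CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

**Theorem 3.** *Fix any structure with $\kappa\ge3$. Compatibility of polytopal SoDGSes on it can be decided in time $r^\kappa b^{O(1)}$. Under SETH, it cannot be decided in time $r^{\kappa-1-\varepsilon}b^{O(1)}$ for any $\varepsilon>0$. The lower bound holds for suitable fixed possibility spaces. It also holds for E-admissible SoDGSes, if the possibility spaces are part of the input.*

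**Proof.** The upper bound is Proposition 3. For the lower bound we may assume that $\varepsilon\le1$, and we use the splitting argument of [19].

Take a CNF formula of fixed clause width, with $n$ variables and $d=n^{O(1)}$ clauses. Divide its variables into $\kappa-1$ groups of nearly equal size. For each group, list for every truth assignment to that group the set of clauses that it satisfies. The formula is satisfiable if and only if these lists have a cover.

Apply Proposition 4 to a largest block, with every $H_c$ the full network and $\Delta=\kappa$. In either construction $r=O(2^{n/(\kappa-1)})$ and $b=n^{O(1)}$. In construction (a) the possibility spaces depend only on the structure. An algorithm with the stated running time would decide satisfiability in time $2^{(1-\varepsilon/(\kappa-1))n}n^{O(1)}$ for every clause width, contradicting SETH. □

**Running example 3.** On rings, whose length is part of the input, *compatibility of polytopal SoDGSes is NP-hard even when every variable has six values*. Given a CNF formula with $n\geq2$ variables, make one list per variable, holding the two sets of clauses satisfied by its two truth values. Apply Proposition 4(a) to the ring of length $n+1$, with the full network and $\Delta=2$. The reduction takes polynomial time. Construction (b) likewise gives NP-hardness for E-admissible SoDGSes on rings, with larger possibility spaces.

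We can now classify the tractable structures. Recall that a W[1]-hard problem with parameter $\mathcal S$ has no algorithm with running time $f(\mathcal S)L^{O(1)}$, for any computable $f$, unless $\mathrm{FPT}=\mathrm{W}[1]$ [20]. In particular, it then has no polynomial-time algorithm.

**Theorem 4.** *Let $\mathfrak S$ be a recursively enumerable class of structures, and consider the problem of deciding compatibility of polytopal SoDGSes whose structure belongs to $\mathfrak S$.*

*(i) If $\kappa$ is bounded on $\mathfrak S$, the problem can be solved in polynomial time.*

*(ii) Otherwise it is W[1]-hard, parameterised by the size of the structure, even for E-admissible SoDGSes.*

*(iii) If $\kappa$ is unbounded on $\mathfrak S$ and all index sets have at most $a$ elements, the problem for polytopal SoDGSes is W[1]-hard even when every variable has at most $2^{2^{a+3}}$ values.*

**Proof.** Part (i) is Proposition 3. For (ii) and (iii) we reduce from Multicoloured Clique, which is W[1]-hard with parameter $h$ [20]. Its input is a graph on $n\geq2$ vertices, partitioned into non-empty classes $V_1,\dots,V_h$ with $h\ge2$. The question is whether there is a clique with one vertex in each class.

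Identify the vertices with distinct binary strings of length $q:=\lceil\log_2n\rceil$. Let $U$ consist of all tuples $(i,j,e,\gamma)$ with distinct $i,j\in\{1,\dots,h\}$, a position $e\in\{1,\dots,q\}$ and a bit $\gamma$. Make the following $h+\binom h2$ lists.

- For each $i$, a list that contains, for every $x\in V_i$, the set $\{(i,j,e,x_e):j\ne i,\ e\le q\}$.
- For each pair $i<j$, a list that contains $\emptyset$ and, for every edge $xy$ with $x\in V_i$ and $y\in V_j$, the set $\{(i,j,e,1-x_e):e\le q\}\cup\{(j,i,e,1-y_e):e\le q\}$.

The elements $(i,j,e,0)$ and $(i,j,e,1)$ occur only in the list of $i$ and in the list of the pair $\{i,j\}$. They are both covered if and only if an edge is chosen for this pair and its endpoint in $V_i$ agrees at position $e$ with the vertex chosen for $i$. So there is a cover if and only if there is a multicoloured clique.

Enumerate $\mathfrak S$ until a structure with $\kappa>h+\binom h2$ appears. The time this takes, and the size of that structure, are computable functions of $h$. We use a largest block of this structure.

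For (ii), apply Proposition 4(b) with full networks. Since $d=2h(h-1)q$, all tables have size at most $f(h)q^{f(h)}$ for a computable $f$. This is at most $f'(h)\,n$ for another computable function $f'$, so the construction is a parameterised reduction.

For (iii), each element of $U$ occurs in at most two lists, so we can take $|A_c|=3$. Lemma 4(ii) provides networks with $\Delta=3\cdot2^{a+1}$. Proposition 4(a) then gives a parameterised reduction in which every variable has at most $3\cdot2^{\Delta-1}\le2^{2^{a+3}}$ values. □

## 6. Conclusions

For SoDGSes with a finite representation, the running intersection property is the first level of a hierarchy indexed by the degree of cyclicity. Proposition 2 reduces the marginal problem to blocks. Theorem 2 shows that, in the worst case, no junction tree gives smaller representations than the one formed by the blocks. For polytopal SoDGSes, and under standard complexity assumptions, Theorem 3 shows that no algorithm improves the exponent by more than one, and Theorem 4 identifies exactly the recursively enumerable classes of structures that are tractable.

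This bears on the use of information algebras proposed in [4]. Such an algebra would guarantee that propagation on a junction tree is correct. For SoDGSes, however, few variables per node do not make the representations small, because a marginal on three variables can retain a separate case for every combination of disjuncts in its block.

Several questions remain open. Theorem 3 leaves a gap of one in the exponent. Theorem 4 gives hardness for E-admissible SoDGSes, and for bounded possibility spaces, but not under both restrictions together, where the classification may differ. The polynomial-time algorithm uses credal sets given by generating pmfs; Proposition 2 and Theorem 2 hold for all finite representations, but other input formats may make the test within a block harder. Finally, we have not considered conditional SoDGSes.
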